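\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,cite,algorithm,algpseudocode}

\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf I}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{The Memory Cost of Task Offloading with One-Bit Feedback:\\
One Shared Matrix Gives Regret Exponent $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandit algorithms for task offloading keep a $d\times d$ matrix for each of $K$ fog nodes, although every node is offered the same task. We ask what is lost by keeping less. The feedback is one bit from a logit model with weights and features in the unit ball, and the horizon is $T\ge (Kd)^3$. When the nodes share the $d$ task features, we give an algorithm that keeps a single matrix, uses $O((d^2+Kd)\log T)$ bits, and has regret $\tilde O(K^{4/5}d^{2/5}T^{3/5})$ on every feature sequence. Conversely, for fixed $\delta>0$ and $T$ polynomial in $d$, every randomized algorithm with $Kd^{2-\delta}$ bits has worst-case regret $\tilde\Omega((Kd)^{2/5}T^{3/5})$. The bounds agree in $d$ and $T$ up to logarithms, and differ by $K^{2/5}$. When all parameters are powers of $d$ and the memory can hold the weights, the optimal exponent of $T$ is $3/4$ below $d^2$ bits, $3/5$ between $d^2$ and $Kd^2$ bits, and $1/2$ above $Kd^2$ bits. If all features are node-specific, the middle regime disappears.
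\end{abstract}

\section{Introduction}

A device in a fog network can pass its tasks to nearby nodes, but it has to learn which node suits which task. The device offloads because its own resources are scarce, so the learning rule should be light as well.

Zhao, Zhu, Yang and Luo \cite{Zhao} modeled this as a contextual bandit in which the selected node returns one bit. The bit depends on the task and on the status of the node. Their algorithm, TOOF, builds on \cite{Zhang} and discards the history, but it keeps a Gram matrix for every node. So does the disjoint form of LinUCB \cite{Li}. With $K$ nodes and $d$ features, these methods store about $Kd^2$ numbers to learn $Kd$ weights, and TOOF has regret of order $\sqrt T$ up to logarithms. In the experiments of \cite{Zhao}, freezing the matrices made the regret markedly worse. Without matrices, gradient updates with randomized selection give regret of order $T^{3/4}$ \cite{AbeLong,Foster}. That rate is optimal when the dimension is large relative to the horizon \cite{Abe}, which says nothing about longer horizons.

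Two ways of saving memory are known. Sketching compresses a Gram matrix, at a price that depends on the discarded spectrum \cite{Kuzborskij}. Importance weighting lets all arms use one covariance matrix, and gives regret of order $T^{2/3}$ for i.i.d.\ contexts with known covariance and adversarial losses \cite{Neu}. Memory lower bounds are known for regression \cite{Sharan,OpenAI} and for convex optimization and feasibility \cite{Marsden,Blanchard,Menart,Yu}. They concern a single $d$-dimensional problem. Bounds for streaming bandits \cite{Agarwal} restrict the number of stored arms. To our knowledge, none of these works determines what a learner can do when it has room for one matrix, or for many, but not for one per node.

This paper determines the regret exponent in that range. We make three contributions, stated here for $d$ shared task features and $T\ge(Kd)^3$. First, one matrix suffices for regret $\tilde O(K^{4/5}d^{2/5}T^{3/5})$. The new ingredient is a step size equal to an importance weight \emph{plus} a large constant. The algorithm also accepts node-specific status features, which may depend on past decisions. Second, for $T$ polynomial in $d$, no algorithm with $Kd^{2-\delta}$ bits improves the exponent $3/5$. For example, with $K=d$ nodes, room for $K^{0.99}$ matrices gives the same exponent as room for one. Third, for such horizons we prove that the exponent $3/4$ is optimal below $d^2$ bits, and that it remains optimal up to $Kd^2$ bits if the features are node-specific. In both models, the storage of TOOF is therefore nearly necessary for its $\sqrt T$ rate.

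Sections \ref{sec:model} and \ref{sec:problem} give the model and the memory constraint. Section \ref{sec:alg} contains the algorithm and the guarantees, and Section \ref{sec:conc} concludes. The main proofs are in the Appendix.

\medskip
\noindent{\it Notations}:
We write $\|\bm x\|$ for the Euclidean norm, $\|\bm x\|_{\bm Z}^2=\bm x^\top\bm Z\bm x$, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Mutual information and relative entropy are $\MI(\cdot\,;\cdot)$ and $\KL(\cdot\|\cdot)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log T$. In $\tilde\Omega$, the power may depend on fixed exponents such as $\delta$ and the degree of the polynomial bounding $T$.

\section{System Model}\label{sec:model}

There are $K\ge2$ fog nodes. In slot $t$ the task node observes a task vector $\bm u^{(t)}\in\mathbb R^d$ and, for every node $i$, a status vector $\bm v_i^{(t)}\in\mathbb R^s$. The feature vector of node $i$ is
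\[
\bm x_i^{(t)}=(\bm u^{(t)},\bm v_i^{(t)})\in\mathbb R^D,\qquad D:=d+s\ge1,\qquad \|\bm x_i^{(t)}\|\le1 .
\]
Thus $s=0$ means that all features are shared, and $d=0$ means that none are. We put $D':=d+Ks$.

Node $i$ has an unknown weight vector $\bm w_i$ with $\|\bm w_i\|\le1$. We call $\bm w_i^\top\bm x_i^{(t)}$ its \emph{score}. The task node selects a node $I_t$ and receives a bit $y^{(t)}\in\{\pm1\}$. As in \cite{Zhao}, given the weights and everything that precedes it, this bit has the logit law
\begin{equation}\label{eq:logit}
\Pr[y^{(t)}=y]=\frac1{1+\exp(-y\,\bm w_{I_t}^\top\bm x_{I_t}^{(t)})}.
\end{equation}
Its mean at score $z$ is $\phi(z):=\tanh(z/2)$, and $1/3\le\phi'\le1/2$ on $[-1,1]$.

The features may depend arbitrarily on earlier decisions and feedback, as queue lengths do. Our upper bounds allow this. Our lower bounds use only feature sequences that are fixed in advance.

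\section{Problem Formulation}\label{sec:problem}

We use the cumulative form of the regret in \cite{Zhao}:
\begin{equation}\label{eq:regret}
R(T):=\E\sum_{t=1}^T\Big(\max_i\bm w_i^\top\bm x_i^{(t)}-\bm w_{I_t}^\top\bm x_{I_t}^{(t)}\Big).
\end{equation}
The benchmark is the best node at the features actually observed. The corresponding loss in expected feedback lies between $R(T)/3$ and $R(T)/2$.

An \emph{$M$-bit algorithm} carries only a state in $\{0,1\}^M$ from one slot to the next. It chooses $I_t$ from the state and the current features. It then computes the next state from these and $y^{(t)}$. Both maps are arbitrary measurable maps. They may depend on $t$, on $(K,d,s,T)$, and on an unlimited random seed that is independent of the environment and costs no memory. Computation within a slot is unrestricted.

Let $R_M^*(T)$ be the infimum, over $M$-bit algorithms, of the worst-case value of (\ref{eq:regret}). Our problem is to determine how it depends on $M$. Throughout, we assume
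\begin{equation}\label{eq:horizon}
T\ge(KD)^3 .
\end{equation}

\section{Online Task Offloading}\label{sec:alg}

\subsection{Task Offloading with One Shared Matrix}

The matrices of TOOF differ across nodes because each one is updated only when its node is selected. We instead update the matrix $\bm Z_i$ of every node in every slot. The $d\times d$ task blocks of all the $\bm Z_i$ are then equal, and this block is stored once. When $s=0$ there is only one matrix.

Given estimates $\bar{\bm w}_i$, let $\hat z_i=\bar{\bm w}_i^\top\bm x_i^{(t)}$ and let $b$ maximize $\hat z_i$. We select a node by the inverse-gap rule of \cite{AbeLong,Foster}:
\begin{equation}\label{eq:igw}
\pi_i=\frac1{K+\Gamma(\hat z_b-\hat z_i)}\quad(i\ne b),\qquad \pi_b=1-\sum_{i\ne b}\pi_i .
\end{equation}
The selected node $i$ takes a Newton-type step \cite{Hazan,Zhang}:
\begin{equation}\label{eq:update}
\bar{\bm w}_i\leftarrow\arg\min_{\|\bm w\|\le1}
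\Big\|\bm w-\bar{\bm w}_i-\alpha_i\big(y^{(t)}-\phi(\hat z_i)\big)\bm Z_i^{-1}\bm x_i^{(t)}\Big\|_{\bm Z_i},
\qquad \alpha_i=\frac{3}{2\pi_i}+\eta .
\end{equation}
The two terms of $\alpha_i$ do different jobs. The first compensates for the growth of $\bm Z_i$ in slots that bring no feedback from node $i$. It injects noise when $\pi_i$ is small. The second quickly removes that noise in the directions where node $i$ is selected often, which are the directions that matter for the regret. We take
\[
\Gamma=\Big(\frac{KT^2}{DD'\log^2T}\Big)^{1/5},\qquad \eta=\sqrt{\Gamma KD/D'} .
\]
Algorithm \ref{alg:main} gives the procedure. To \emph{truncate} a vector is to round each coordinate toward zero to a multiple of $T^{-3}$.

\begin{algorithm}[t]
\caption{Task Offloading with One Shared Matrix}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\bar{\bm w}_i=\bm 0$ and $\bm Z_i=\bm I$ for all $i$.
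\For{$t=1,\dots,T$}
\State Observe the features and truncate them.
\State Draw $I_t$ from (\ref{eq:igw}), offload the task, and observe $y^{(t)}$.
\State For all $i$, set $\bm Z_i\leftarrow\bm Z_i+\chi_i\,\bm x_i^{(t)}(\bm x_i^{(t)})^\top$, where $\chi_i=1$.
\State Apply (\ref{eq:update}) to $i=I_t$, and truncate $\bar{\bm w}_{I_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

For comparison we use two variants:
\[
\begin{array}{llll}
\text{no matrix:}&\chi_i=0,&\alpha_i=\sqrt{K/T},&\Gamma=(KT)^{1/4};\\[2pt]
\text{separate matrices:}&\chi_i=\ind\{I_t=i\},&\alpha_i=3,&\Gamma=\sqrt{T/(D\log T)}.
\end{array}
\]
These variants and their rates are essentially those of \cite{Foster}. We include them so that all three rates are proved with a count of bits.

\subsection{Theoretical Guarantees}

\begin{pro}\label{pro:upper}
Assume (\ref{eq:horizon}). For all weights and all adaptively chosen features, Algorithm \ref{alg:main} uses $O\big((d^2+K(s+1)D)\log T\big)$ bits and has
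\[
R(T)=O\big(K^{4/5}(DD')^{1/5}\,T^{3/5}\log^{2/5}T\big).
\]
The variant with no matrix uses $O(KD\log T)$ bits and has $R(T)=O((KT)^{3/4})$. The variant with separate matrices uses $O(KD^2\log T)$ bits and has $R(T)=O(K\sqrt{DT\log T})$.
\end{pro}

For $s=0$ the first bound is $\tilde O(K^{4/5}d^{2/5}T^{3/5})$. The next proposition shows that much more memory does not lower its exponent.

\begin{pro}\label{pro:lower}
There is an absolute constant $C_0$ with the following property. Assume (\ref{eq:horizon}), let $\Lambda\ge(\log T)^{C_0}$, and put $P=\lceil\log T/\log\Lambda\rceil$. For every $M$-bit algorithm there are weights and a fixed feature sequence such that
\[
R(T)\ge(\log T)^{-C_0P}\times
\begin{cases}
(Kd)^{2/5}\,T^{3/5}&\text{\rm(i) if }\Lambda\le d\text{ and }M\le Kd^2/\Lambda,\\
K^{1/4}\,T^{3/4}&\text{\rm(ii) if }\Lambda\le s\text{ and }M\le Ks^2/\Lambda,\\
T^{3/4}&\text{\rm(iii) if }\Lambda\le d\text{ and }M\le d^2/\Lambda .
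\end{cases}
\]
\end{pro}

If $T$ is polynomial in $\Lambda$, then $P$ is bounded and the leading factor is polylogarithmic. It is $T^{-o(1)}$ as soon as $\log\Lambda/\log\log T\to\infty$.

The proof gives each helper a long stream of tasks with small scores. The scores are linear in the features, yet a learner short of memory cannot predict their signs. In case (i) the learner has another option. It can test a helper on tasks meant for other helpers, at a constant cost per test. If the unknown part of the weights has norm $\rho$, then about $\rho^{-2}$ tests are needed, while doing without them costs about $\rho^{1/2}T^{3/4}$. These costs balance at $T^{3/5}$. The use of a random matrix that is too large to remember comes from \cite{Marsden}, and the use of nested time scales from \cite{Blanchard}. Those proofs rely on the geometry of the points that an algorithm queries. A bandit learner reveals no such points, so we bound its information about the scores directly.

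\begin{pro}\label{pro:stairs}
Fix $s\ge0$, $\kappa>0$, $\mu>1+\kappa$ and $\nu>3(1+\kappa)$, with $\mu\notin\{2,2+\kappa\}$. Let $K=\lceil d^\kappa\rceil$, $M=\lceil d^\mu\rceil$ and $T=\lceil d^\nu\rceil$. As $d\to\infty$,
\[
\tilde\Omega(T^\zeta)\le R_M^*(T)\le\tilde O(K\sqrt d\;T^\zeta),\qquad
\zeta=\begin{cases}3/4,&\mu<2,\\ 3/5,&2<\mu<2+\kappa,\\ 1/2,&\mu>2+\kappa.\end{cases}
\]
\end{pro}

\begin{proof}
The upper bounds follow from Proposition \ref{pro:upper} and $D'\le KD$. The first two lower bounds are cases (iii) and (i) of Proposition \ref{pro:lower}, with $\Lambda$ a small fixed power of $d$. The third is the classical two-point bound. Take a constant unit feature vector, give node $1$ the score $\pm T^{-1/2}$, and give all other nodes the score $0$. The two laws of the history have relative entropy at most $1/2$, so Pinsker's inequality gives regret at least $\sqrt T/4$ under one of them.
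\end{proof}

The factor $K\sqrt d$ does not depend on $\nu$, which can be arbitrarily large. In this sense $\zeta$ is the optimal exponent of $T$. When $d=0$, case (ii) shows in the same way that the exponent drops directly from $3/4$ to $1/2$ at about $Ks^2$ bits.

\section{Conclusions}\label{sec:conc}

When the nodes share their task features, one matrix lowers the regret exponent from $3/4$ to $3/5$. At polynomial horizons, no further improvement is possible until the memory can hold nearly one matrix per node. Two questions remain. For $s=0$, our bounds in the middle regime differ by a factor $K^{2/5}$. If $s$ also grows polynomially, with $s\ll d$, we have not determined the exponent for memory between $d^2+Ks^2$ and $d^2+Ksd$.

\section{Appendix}

\subsection{Proof of Proposition \ref{pro:upper}}

All stored numbers are multiples of $T^{-6}$ of magnitude at most $T+1$, so each takes $O(\log T)$ bits. Algorithm \ref{alg:main} stores the common task block and, for each node, $s$ further rows of $\bm Z_i$ and the vector $\bar{\bm w}_i$. This gives its memory bound. The counts for the variants are immediate.

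Below, $\bm x_i$ is the truncated feature vector and the slot index is suppressed. Truncation does not increase norms and moves a vector by at most $\xi:=T^{-3}\sqrt D$. It therefore changes (\ref{eq:regret}) by $O(1)$. Put
\[
z_i=\bm w_i^\top\bm x_i,\qquad e_i=\hat z_i-z_i,\qquad \mathcal E=\E\sum_t\sum_i\pi_ie_i^2 .
\]

\emph{Selection.} This step is from \cite{AbeLong,Foster}. If node $*$ maximizes $z_i$, then
\[
\sum_i\pi_i(z_*-z_i)=\sum_i\pi_i(\hat z_b-\hat z_i)+\sum_i\pi_ie_i-e_*-(\hat z_b-\hat z_*).
\]
The first sum is at most $(K-1)/\Gamma$. The second is at most $1/\Gamma+(\Gamma/4)\sum_i\pi_ie_i^2$. Also $|e_*|\le1/(\Gamma\pi_*)+(\Gamma/4)\pi_*e_*^2$ and $1/\pi_*\le K+\Gamma(\hat z_b-\hat z_*)$. The last bound holds for $*=b$ as well, because $\pi_b\ge1/K$. Hence
\begin{equation}\label{eq:reduction}
R(T)\le 2KT/\Gamma+\Gamma\mathcal E/2+O(1).
\end{equation}

\emph{Estimation.} Consider the potential $\|\bar{\bm w}_i-\bm w_i\|^2_{\bm Z_i}$, which starts at most $1$. The matrix update increases it by $\chi_ie_i^2$. Let $\lambda_i=\bm x_i^\top\bm Z_i^{-1}\bm x_i$, computed after that update. Projection in the $\bm Z_i$-norm does not increase the distance to $\bm w_i$. So if $i$ is selected, (\ref{eq:update}) increases the potential by at most
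\[
2\alpha_ie_i\big(y^{(t)}-\phi(\hat z_i)\big)+4\alpha_i^2\lambda_i .
\]
Since $\phi'\ge1/3$, the first term has conditional mean at most $-\frac23\alpha_ie_i^2+2\alpha_i\xi$. Truncating $\bar{\bm w}_i$ adds at most $4(T+1)\xi$. In all three versions $\alpha_i=O(T)$, so the terms in $\xi$ sum to $O(1)$. Summing over nodes and slots gives
\begin{equation}\label{eq:potential}
\E\sum_{t,i}\Big(\tfrac23\alpha_i\ind\{I_t=i\}-\chi_i\Big)e_i^2\le O(K)+4\,\E\sum_t\alpha_{I_t}^2\lambda_{I_t}.
\end{equation}
Whenever $\chi_i=1$, we have
$\lambda_i=1-\det\bm Z_i^{\rm old}/\det\bm Z_i^{\rm new}\le\log(\det\bm Z_i^{\rm new}/\det\bm Z_i^{\rm old})$.
Therefore
\begin{equation}\label{eq:leverage}
\sum_t\chi_i\lambda_i\le D\log(1+T).
\end{equation}

\emph{One shared matrix.} Since $\frac23\alpha_i\pi_i-1=\frac23\eta\pi_i$, the left side of (\ref{eq:potential}) equals $\frac23\eta\mathcal E$. On the right, $4\pi_i\alpha_i^2\le18/\pi_i+8\eta^2\pi_i$. By (\ref{eq:horizon}) and $D'\le KD$ we have $K=O(\Gamma)$, so $1/\pi_i\le K+2\Gamma=O(\Gamma)$.

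Form the regularized Gram matrix of the vectors $(\bm u,\bm v_1,\dots,\bm v_K)\in\mathbb R^{D'}$, and define $\lambda$ from it as $\lambda_i$ is defined from $\bm Z_i$. Each $\bm Z_i$ is a principal submatrix of it. The formula $\bm x^\top\bm Z^{-1}\bm x=\max_{\bm a}(2\bm a^\top\bm x-\|\bm a\|_{\bm Z}^2)$ then gives $\lambda_i\le\lambda$. As in (\ref{eq:leverage}),
\[
\sum_t\sum_i\pi_i\lambda_i\le\sum_t\lambda\le D'\log(1+KT).
\]
It follows that
\[
\mathcal E=O\big((\Gamma KD/\eta+\eta D')\log T\big)=O\big(\sqrt{\Gamma KDD'}\,\log T\big).
\]
Substituting this and the value of $\Gamma$ in (\ref{eq:reduction}) proves the first claim.

\emph{The variants.} With no matrix, $\lambda_i\le1$, and (\ref{eq:potential}) gives $\mathcal E=O(\sqrt{KT})$. With separate matrices, the left side of (\ref{eq:potential}) equals $\mathcal E$, and (\ref{eq:leverage}) gives $\mathcal E=O(KD\log T)$. In both cases (\ref{eq:reduction}) finishes the proof. \qed

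\subsection{Proof of Proposition \ref{pro:lower}}

We use the chain rule, data processing, convexity of relative entropy, Pinsker's inequality, and the following standard facts \cite{PW}.
\begin{itemize}
\item[(F1)] Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. In particular, $\sum_j\MI(X_j;V)\le\MI((X_j)_j;V)$ for independent $X_j$.
\item[(F2)] If the $X_j$ are conditionally independent given $V$, then $\MI((X_j)_j;V)\le\sum_j\MI(X_j;V)$.
\item[(F3)] For $f\ge0$, $\E_{\mathbb P}f\le\KL(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}e^f$.
\item[(F4)] Two logit laws with scores $z,z'\in\mathbb R$ have relative entropy at most $(z-z')^2/8$. This holds because $\log(1+e^z)$ has second derivative at most $1/4$.
\end{itemize}

\subsubsection{Parameters}

We build $m$ streams in dimension at most $d_0$, each of length roughly $N_0$. In cases (i), (ii) and (iii) respectively, set
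\[
(m,d_0,N_0)=\big(K-1,\ d,\ d^{4/5}(T/m)^{1/5}\big),\qquad
\big(K-1,\ s,\ \sqrt{T/m}\big),\qquad
\big(1,\ d,\ \sqrt T\big).
\]
By (\ref{eq:horizon}), in each case $\Lambda\le d_0\le N_0\le\sqrt{T/m}$ and $M\le2md_0^2/\Lambda$.

Let $q=\lceil10^4\log T\rceil$. Since $\log T\ge2$, a large $C_0$ ensures $\Lambda\ge q^{20}$. Then $1\le P\le10^{-4}q$ and $T\le\Lambda^P\le T^2$. Define
\[
k=\big\lceil2q(N_0/d_0)^{1/P}\big\rceil,\qquad
\ell=2\Big\lfloor\frac{d_0}{2kq^3}\Big\rfloor,\qquad
r=q^2\ell,\qquad n=kr,\qquad N=nk^P .
\]
We have $2q\le k\le3q\sqrt\Lambda$, so $\ell\ge2$. It follows that
\begin{equation}\label{eq:params}
\frac{d_0}{2q}\le n\le\frac{d_0}q,\qquad N_0\le N\le q^{2P}N_0,\qquad
\frac{mn\ell}{q}=\frac{mn^2}{kq^3}\ge\frac{md_0^2}{12q^6\sqrt\Lambda}\ge M .
\end{equation}
Since $q^{2P}\le T^{1/5}$ and $m\le T^{1/3}$, we also have $mN\le T$. Put $L=\lfloor T/(mN)\rfloor$, so that $mNL\ge T/2$. Finally, define positive numbers by
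\[
\theta^2=\frac1{kq^4},\qquad \beta^2=qn,\qquad W^2=(kq^5)^P,\qquad
\rho^2=\frac{mN_0^2}{T}\le1,\qquad \sigma=\frac{\rho}{4\beta W}.
\]
As $\beta^2W^2=q^{5P+1}N$, (\ref{eq:params}) gives
\begin{equation}\label{eq:sigma}
L\sigma^2\le1/q,\qquad \sigma T\ge\tfrac14q^{-4P}\sqrt{mN_0T}.
\end{equation}

\subsubsection{One stream}

A stream has levels $p=0,\dots,P$. Level $p$ consists of a vector $\bm\omega_p\in\mathbb R^{(p+1)n}$ and a sequence of $k^p$ \emph{batches} $(\bm X,\bm g)$. Each $\bm X$ has $n$ rows, and $\bm g=\bm X\bm\omega_p$ lists their \emph{labels}. Each batch is cut into $k$ \emph{chunks} $(\bm C,\bm h)$ of $r$ consecutive rows and labels. A Gaussian matrix means one with independent standard normal entries.

At level $0$, draw $\bm\omega_0\sim\mathcal N(\bm0,\bm I_n/n)$ and take the single batch $\bm X=\sqrt n\,\bm I_n$. To construct level $p\ge1$, draw one $n\times pn$ Gaussian \emph{mask} $\bm A_p$ and put
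\[
\bm\omega_p=\theta^{-1}\big(\bm\omega_{p-1},\ -\bm A_p\bm\omega_{p-1}/\sqrt n\big).
\]
For each chunk $(\bm C,\bm h)$ of level $p-1$, in order, draw a fresh $n\times r$ Gaussian matrix $\bm G$. Write $\hat{\bm C}=\bm C/\|\bm h\|$ and $\hat{\bm h}=\bm h/\|\bm h\|$. The chunk generates the batch
\begin{equation}\label{eq:batch}
\bm X=\big[\bm A_p+\theta\bm G\hat{\bm C},\ \sqrt n\,\bm I_n\big],\qquad \bm g=\bm G\hat{\bm h}.
\end{equation}
The mask cancels in $\bm X\bm\omega_p$, so $\bm X\bm\omega_p=\bm g$ as required.

Two properties will be used repeatedly. First, the labels of level $p$ are independent standard normals, and they are independent of all masks and all lower levels. Second, no $\bm\omega_p$ depends on any of the matrices $\bm G$.

\begin{lem}\label{lem:norm}
Let $\Delta=(P+1)n$. Every chunk satisfies $\E\|\hat{\bm C}\|_F^2\le4\Delta$, and every row $\bm a$ satisfies $\E\|\bm a\|^2\le2\Delta$.
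\end{lem}

\begin{proof}
We have $\E\|\bm h\|^{-2}=1/(r-2)\le2/r$, so both claims hold at level $0$. Suppose they hold at level $p-1$, and consider (\ref{eq:batch}). Given $(\hat{\bm C},\hat{\bm h},\bm g)$, row $j$ of $\bm G$ has second-moment matrix $g_j^2\hat{\bm h}\hat{\bm h}^\top+\bm I-\hat{\bm h}\hat{\bm h}^\top\preceq(1+g_j^2)\bm I$. The vector $\bm g$ is independent of $\hat{\bm C}$. The mask is centered and independent of $(\bm G,\hat{\bm C},\bm g)$. Hence row $\bm a_j$ of $\bm X$ satisfies
\[
\E\big[\|\bm a_j\|^2\mid\bm g\big]\le\Delta+4\Delta\theta^2(1+g_j^2).
\]
As $\theta^2\le1/8$, taking expectations gives the second claim. For the first, sum over the rows of a chunk and divide by the squared norm of its labels. The expectation is at most $2(\Delta+4\Delta\theta^2)+4\Delta\theta^2\le4\Delta$.
\end{proof}

\subsubsection{The environment}

Draw $m$ independent streams, and write $\bm\omega^i$ for the vector $\bm\omega_P$ of stream $i$. The first $mNL$ slots are divided into \emph{episodes} of $L$ slots with constant features. There is one episode for each level-$P$ row of each stream. We present the first rows of streams $1,\dots,m$, then their second rows, and so on. All remaining slots have zero features.

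In the episode of a row $\bm a$ of stream $i$, node $i$ is called the \emph{owner}. If $\|\bm a\|\le\beta$, put $\tilde{\bm a}=\bm a$. Otherwise put $\tilde{\bm a}=\bm0$ and call the episode \emph{void}. Nodes $m+1,\dots,K$ have zero weights. All coordinates not specified below are zero.

In cases (i) and (iii), fix unit vectors $\bm c_1,\dots,\bm c_m\in\mathbb R^q$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, since $m^2e^{-q/8}<1$. The task vector of the episode and the task weights of node $j\le m$ are
\[
\bm u=\tfrac12\big(1,\ \bm c_i,\ \tilde{\bm a}/\beta\big),\qquad
\bm w_j=\tfrac12\big(-1,\ \bm c_j,\ \rho\,\bm\omega^j/W\big).
\]
These use $1+q+\Delta\le d$ coordinates. In case (ii), the owner has status $\tilde{\bm a}/(2\beta)$, and node $j\le m$ has status weights $\rho\,\bm\omega^j/(2W)$.

In all cases, the owner has score $\sigma g$ in a non-void episode with label $g$, and score $0$ in a void one. In cases (ii) and (iii), every other node has score $0$. In case (i), node $K$ has score $0$, and a node $j\le m$ other than the owner $i$ has score
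\begin{equation}\label{eq:probe}
o_{ij}+\sigma\,\tilde{\bm a}^\top\bm\omega^j,\qquad o_{ij}:=(\bm c_i^\top\bm c_j-1)/4\le-1/8 .
\end{equation}
Selecting such a node in case (i) is called a \emph{probe}, and the second term in (\ref{eq:probe}) is its \emph{cross term}. There are no probes in the other two cases.

Put $\tau=\frac\rho4\sqrt{q/n}\le1/16$. Call the instance \emph{good} if all $\|\bm\omega^j\|\le W$ and all cross terms have magnitude at most $\tau$. A good instance obeys the norm constraints of Section \ref{sec:model}, and every probe in it incurs regret at least $1/16$.

\begin{lem}\label{lem:good}
The instance is good with probability at least $15/16$.
\end{lem}

\begin{proof}
The variables $n\|\bm\omega_0\|^2$ and $\|\bm A_p\bm\omega_{p-1}\|^2/\|\bm\omega_{p-1}\|^2$ are chi-squared with $n$ degrees of freedom. Each exceeds $2n$ with probability at most $e^{-n/7}$. If none does, then $\|\bm\omega_P\|^2\le2(3/\theta^2)^P\le W^2$.

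Each of the $P+1$ blocks of $n$ coordinates of $\bm\omega^j$ has a rotation-invariant law and is independent of stream $i\ne j$. Consider its inner product with the corresponding block of $\tilde{\bm a}$. By the spherical cap bound, this exceeds $\sqrt{q/n}$ times the product of their norms in magnitude with probability at most $2e^{-q/2}$. If this happens for no block, Cauchy--Schwarz gives $|\tilde{\bm a}^\top\bm\omega^j|\le\sqrt{q/n}\,\beta\|\bm\omega^j\|$. The total failure probability is at most $(P+1)(me^{-n/7}+2m^2Ne^{-q/2})<1/16$.
\end{proof}

Let $B=\lceil mn^2/(q^2\rho^2)\rceil$. We analyze an \emph{auxiliary run} of the algorithm, defined on every instance, good or not. It follows (\ref{eq:logit}), with one change. The cross term of a probe is dropped if its magnitude exceeds $\tau$ or if $B$ probes have already been made.

For an interval of slots $\mathcal T$, let $J_{\mathcal T}$ be $\tau^2/8$ times the expected number of probes in $\mathcal T$ whose cross term is kept. For any family of disjoint intervals,
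\begin{equation}\label{eq:J}
\sum_{\mathcal T}J_{\mathcal T}\le B\tau^2/8\le mn/q .
\end{equation}

\subsubsection{What the memory reveals}

Fix the seed, so that the algorithm is deterministic, and consider the auxiliary run. From now on, a batch or chunk means the $m$-tuple of batches or chunks at the same position in the $m$ streams. Its level-$P$ descendants fill an interval of slots. Let $S$ be the state of the algorithm at the start of that interval. Let $\mathcal A_p$ be the collection of all masks of levels greater than $p$.

Define the \emph{leakage} of a level-$p$ batch as $\MI(\bm g;\bm X,S,\mathcal A_p)$, and that of a level-$p$ chunk as $\MI(\bm h;\bm C,S,\mathcal A_p)$. Let $\epsilon_p$ be the average leakage of the level-$p$ batches, divided by $mn$. Let $\epsilon_p'$ be the average leakage of the level-$p$ chunks, divided by $mr$. At level $0$ both $\bm X$ and $S$ are constant for the single batch, so $\epsilon_0=0$.

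\begin{lem}\label{lem:split}
For $0\le p<P$, we have $\epsilon'_p\le\epsilon_p+1/q$.
\end{lem}

\begin{proof}
Fix a level-$p$ batch with interval $\mathcal T$. Put $V=(\bm X,S,\mathcal A_p)$, and let $\bm h_1,\dots,\bm h_k$ be the labels of its chunks. Let $H_j$ consist of the matrices $\bm G$ used to generate all descendants of chunk $j$, followed by the feedback bits in the interval of that chunk. Then $(V,\bm h_{\le j},H_{\le j})$ determines all features, labels, decisions and states from the start of $\mathcal T$ to the end of the interval of chunk $j$.

Let $\mathbb P$ be the law of $(V,\bm h_1,H_1,\dots,\bm h_k,H_k)$. Define a second law $\mathbb Q$ by generating these variables in the order written. The variable $V$ keeps its law. Each $\bm h_j$ and each $\bm G$ is fresh and standard Gaussian. The bits follow the logit law with every cross term dropped, so their scores are functions of the variables already generated. The chain rule in this order gives
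\[
\KL(\mathbb P\|\mathbb Q)\ge\sum_{j=1}^k\MI(\bm h_j;V,\bm h_{<j},H_{<j}).
\]
By data processing, the right side is at least the total leakage of the $k$ chunks.

Now apply the chain rule in the order $V,\bm g,H_1,\dots,H_k$, where $\bm g=(\bm h_1,\dots,\bm h_k)$. The term for $\bm g$ is $\MI(\bm g;V)$. The matrices in $H_j$ contribute nothing, because under both laws they are Gaussian and independent of $(V,\bm g,H_{<j})$. Here we use that the weights do not depend on them. For each bit, convexity lets us condition further on the whole instance and the whole past. The two laws of the bit then differ only at a probe whose cross term is kept, where (F4) gives relative entropy at most $\tau^2/8$. Hence
\[
\KL(\mathbb P\|\mathbb Q)\le\MI(\bm g;V)+J_{\mathcal T}.
\]
Sum over the $k^p$ batches, divide by $mnk^p$, and use (\ref{eq:J}).
\end{proof}

The next lemma is the only place where the memory bound is used.

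\begin{lem}\label{lem:mask}
For $1\le p\le P$, we have $\epsilon_p\le(1+2/q)\,\epsilon'_{p-1}+3/q$.
\end{lem}

\begin{proof}
Fix a level-$(p-1)$ chunk with leakage $\iota$, which we may assume finite. It has the same interval, and so the same state $S$, as the batch it generates. Superscripts index streams, and normalizations and matrix products are taken stream by stream. Put
\[
F=(\hat{\bm C},S,\bm A_p,\mathcal A_p),\qquad V=(\bm X,\hat{\bm C},S,\mathcal A_p).
\]
The leakage of the batch is at most $\MI(\bm g;V)$. The variable $V$ is a function of $(F,\bm G)$, and $\bm G$ is independent of $(F,\hat{\bm h})$. The directions $\hat{\bm h}^i$ are independent, uniform on the unit sphere, and independent of the norms $\|\bm h^i\|$. Conditioning on these norms and using (F1) gives
\begin{equation}\label{eq:direction}
\sum_i\MI(\hat{\bm h}^i;F)\le\MI(\hat{\bm h};F)\le\iota .
\end{equation}

Given $F$, draw $\ell$ independent samples from the conditional law of $\hat{\bm h}$, independently of $\bm G$. Let $\bm U^i$ be the $r\times\ell$ matrix whose columns are their components in stream $i$, and put $\bm Y^i=\bm G^i\bm U^i$. For each $j\le\ell$, the $j$th columns of the $\bm Y^i$, together with $V$, have the law of $(\bm g,V)$. Let $\gamma$ be the standard Gaussian law. By (F1) and convexity,
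\begin{equation}\label{eq:replica}
\ell\,\MI(\bm g;V)\le\E\,\KL(\mathbb P_{\bm Y|V,\bm U}\|\gamma)
=\MI(\bm Y;V\mid\bm U)+\E\,\KL(\mathbb P_{\bm Y|\bm U}\|\gamma).
\end{equation}

\emph{First term.} Since $\bm Y$ is a function of $(\bm G,\bm U)$, this term is at most
\[
\MI(\bm G;V,\bm U)=\MI(\bm G;\bm X,\hat{\bm C},\mathcal A_p)
+\MI(\bm G;S\mid\bm X,\hat{\bm C},\mathcal A_p)+\MI(\bm G;\bm U\mid V).
\]
The variables $\bm G$, $\bm A_p$ and $(\hat{\bm C},\mathcal A_p)$ are independent. The first summand is therefore the information in a Gaussian channel with noise $\bm A_p$. By Lemma \ref{lem:norm}, it equals
\[
\frac n2\sum_i\E\log\det\big(\bm I+\theta^2(\hat{\bm C}^i)^\top\hat{\bm C}^i\big)
\le2mn\theta^2\Delta=\frac{2(P+1)mn\ell}{q^2}\le\frac{mn\ell}q .
\]
The second summand is at most $M\le mn\ell/q$, by (\ref{eq:params}). The third is at most $\MI(\bm U;\bm G,F)=\MI(\bm U;F)\le\ell\iota$, by (F2) and (\ref{eq:direction}).

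\emph{Second term.} Given $\bm U$, the rows of the $\bm Y^i$ are independent centered Gaussians with covariance $(\bm U^i)^\top\bm U^i$. This matrix has unit diagonal, so
\[
\KL(\mathbb P_{\bm Y|\bm U}\|\gamma)=-\frac n2\sum_i\log\det\big((\bm U^i)^\top\bm U^i\big)=n\sum_{i}\sum_{j\le\ell}\log\frac1{\delta_{ij}} .
\]
Here $\delta_{ij}$ is the distance of column $j$ of $\bm U^i$ from the span of the earlier columns.

Enlarge that span to dimension $\ell$, using only the earlier columns. This can only decrease the distance. For a uniform unit vector, the distance $\delta$ from a fixed $\ell$-dimensional subspace satisfies $\delta^2\sim\mathrm{Beta}((r-\ell)/2,\ell/2)$. As $\ell$ is even,
\[
\E\,\delta^{-(r-2\ell)}=\prod_{a=0}^{\ell/2-1}\frac{(r-\ell)/2+a}{\ell/2+a}\le(r/\ell)^{\ell/2}=q^{\ell}.
\]
Given $F$ and the earlier columns, column $j$ has the law of $\hat{\bm h}^i$ given $F$. Applying (F3) against the uniform law yields
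\[
(r-2\ell)\,\E\log\frac1{\delta_{ij}}\le\MI(\hat{\bm h}^i;F)+\ell\log q .
\]
By (\ref{eq:direction}), the second term of (\ref{eq:replica}) is at most $n\ell(\iota+m\ell\log q)/(r-2\ell)$.

Dividing (\ref{eq:replica}) by $mn\ell$ now gives
\[
\frac{\MI(\bm g;V)}{mn}\le\frac2q+\Big(\frac1k+\frac1{1-2/q^2}\Big)\frac\iota{mr}+\frac{\log q}{q^2-2}
\le\Big(1+\frac2q\Big)\frac\iota{mr}+\frac3q .
\]
Averaging over the chunks proves the lemma.
\end{proof}

Lemmas \ref{lem:split} and \ref{lem:mask} give $\epsilon_p\le(1+2/q)\epsilon_{p-1}+5/q$. Since $\epsilon_0=0$ and $P\le10^{-4}q$,
\begin{equation}\label{eq:final}
\epsilon_P\le\frac{5P}q\Big(1+\frac2q\Big)^P\le10^{-3}.
\end{equation}

\subsubsection{From information to regret}

Fix a level-$P$ batch with interval $\mathcal T$. Let $V=(\bm X,S)$, and let $H$ list the feedback bits in $\mathcal T$. The decisions in $\mathcal T$ are functions of $(V,H)$. Consider a reference law in which $\bm g$ and $V$ are independent with their true marginals, probes have score $o_{ij}$, and all other selections have score $0$. Under this law $\bm g$ is independent of $(V,H)$. The relative entropy to it therefore bounds $\MI(\bm g;V,H)$. By the chain rule, convexity and (F4),
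\[
\MI(\bm g;V,H)\le\MI(\bm g;V)+mnL\sigma^2/8+J_{\mathcal T}.
\]
Let $g(t)$ be the label of the episode containing slot $t$. Apply (F1) to the $mn$ labels of each batch and sum over the batches. By (\ref{eq:sigma}), (\ref{eq:J}) and (\ref{eq:final}),
\begin{equation}\label{eq:slots}
\frac1{mNL}\sum_{t\le mNL}\MI\big(g(t);I_t\big)\le10^{-3}+2/q\le2\cdot10^{-3}.
\end{equation}

Call a slot \emph{wrong} if $g(t)\ge1/2$ and the owner is not selected, or if $g(t)\le-1/2$ and the owner is selected. If $I_t$ were independent of $g(t)$, this would have probability $\Pr[g(t)\ge1/2]>0.3$. By (\ref{eq:slots}) and the inequalities of Pinsker and Jensen, the true probability differs from this by at most $\sqrt{10^{-3}}<0.04$ on average. By Lemma \ref{lem:norm} and Markov's inequality, an episode is void with probability at most $2(P+1)/q<0.01$.

Thus the expected fraction of the first $mNL$ slots that are wrong and non-void is at least $1/4$. This fraction is at least $1/8$ with probability at least $1/8$. By Lemma \ref{lem:good}, with probability at least $1/16$ the instance is good and the auxiliary run has at least $T/16$ wrong non-void slots.

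Couple the true and auxiliary runs by generating their bits from the same uniform variables. On a good instance they agree up to and including the $B$th probe. If there are $B$ probes, the true run incurs regret at least $B/16$. Otherwise the runs agree throughout, and each wrong non-void slot costs at least $\sigma/2$. This holds for every seed. Averaging over the seed and then selecting a good instance, we obtain fixed weights and features with
\[
R(T)\ge\tfrac1{16}\min\{\sigma T/32,\ B/16\}.
\]
In cases (ii) and (iii) the term $B/16$ is absent, as there are no probes.

In those two cases, (\ref{eq:sigma}) gives $\sigma T\ge\frac14q^{-4P}m^{1/4}T^{3/4}$. In case (i), (\ref{eq:params}) and (\ref{eq:sigma}) give
\[
\sigma T\ge\frac{(md)^{2/5}T^{3/5}}{4q^{4P}},\qquad
B\ge\frac{d^2T}{4q^4N_0^2}=\frac{(md)^{2/5}T^{3/5}}{4q^4}.
\]
Finally, $q\le(\log T)^{16}$, and $m\ge K/2$ in cases (i) and (ii). All three bounds follow for a large enough absolute constant $C_0$. \qed

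\end{document}
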